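# Sub-Gaussian estimation from chi-square stability: a general construction with a sharp exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-Gaussian estimators for heavy-tailed data are usually designed one problem at a time. We give one construction that applies to arbitrary estimators based on i.i.d. data.

Suppose the expected error from $j$ observations is at most $a_j+\sigma\chi$ under every exchangeable perturbation of the sample of chi-square size $\chi$. Given $\sigma$, the $a_j$ and a radius $r$, the construction returns an estimator whose error reaches $r$ with probability at most
$$2\prod_{j\le n}\big(1+(r-a_j)_+^2/\sigma^2\big)^{-1/2}.$$
This holds for real parameters and for the supremum over countably many of them. In a separable metric space the radius is $2r$. The exponent cannot be improved in general.

A second version needs no scale parameter but loses constant factors. Its hypothesis is also necessary, up to constants, for estimation with high confidence. Both versions extend to adversarial contamination, and both take exponential time in general. We deduce a finite-variance counterpart of McDiarmid's inequality, and uniform mean estimation with leading constant arbitrarily close to $\sqrt2$ under a known variance bound.

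**Keywords:** sub-Gaussian estimators, heavy tails, robustness, chi-square divergence, sharp constants.

# 1 Introduction

## 1.1 A short history

**1.1.1 Optimal rates.** Let $X_1,\dots,X_n$ be i.i.d. with law $P$. A real mean can be estimated with error $O(\sigma\sqrt{\log(1/\alpha)/n})$ at confidence $1-\alpha$ assuming only a finite variance $\sigma^2$ [Catoni, 2012; Devroye et al., 2016]. Similar results hold for vectors [Lugosi and Mendelson, 2019a], for classes of functions [Lugosi and Mendelson, 2019b; Oliveira and Resende, 2023] and for Fréchet means [Bartl et al., 2025].

The thesis [Fernandez-Rico, 2022] proves such bounds for the trimmed mean and for covariance matrices; see also [Oliveira and Rico, 2024; Abdalla and Zhivotovskiy, 2022]. In each case the error is a complexity term free of $\alpha$ plus a multiple of $\sigma\sqrt{\log(1/\alpha)/n}$. In each case the proof uses the structure of the problem.

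**1.1.2 Optimal constants.** For a real mean, the best multiple is asymptotically $\sqrt2$. It is attained in [Catoni, 2012] for known variance and in [Lee and Valiant, 2022] for unknown variance. Under additional conditions it is attained by the trimmed mean [Fernandez-Rico, 2022; Oliveira et al., 2025] and by a variant of the median of means [Minsker, 2023]. See [van Parys and Zwart, 2026] for optimal scalar estimators obtained by convex analysis, and [Gupta et al., 2024] for vectors.

**1.1.3 General methods.** Any estimator can be made reliable by computing it on about $\log(1/\alpha)$ disjoint blocks and taking a median [Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016]. Each block has only about $n/\log(1/\alpha)$ points, so the complexity term is inflated. The method misses the optimal rate even for Euclidean means [Bartl et al., 2025, Remark 1.1].

Cherapanamjeri and Lee [2025] show that deterministic adversarially robust estimators have exponentially small failure probability on clean data. That reduction needs a robust estimator as its input.

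## 1.2 Our contribution

The analysis of the trimmed mean in [Fernandez-Rico, 2022] has two halves. Theorem 2.10 there gives concentration around the mean of a randomly trimmed population. Lemma 2.11 bounds how far trimming can move the mean. Under finite variance, the second half is an instance of
$$|Qf-Pf|\le\sqrt{\operatorname{Var}_P(f)\,\chi^2(Q\|P)}.\tag{1.1}$$
The first half relies on order statistics. We show that, for any estimator, a bound of the second type is enough, provided it allows weak dependence between the observations.

**Definition 1.1.** A *perturbation* of $P^j$ is a probability measure $\nu$ with a bounded, symmetric density $h$ with respect to $P^j$. Its *size* is $\chi(\nu):=\sqrt{\beta(\nu)^2-1}$, where
$$\beta(\nu):=\int\Big(\int h(x,y)^2\,P(dy)\Big)^{1/2}P^{j-1}(dx).$$

If $Y\sim\nu$ and $Q$ is the conditional law of one coordinate given the others, then $\beta(\nu)=\mathbb E\sqrt{1+\chi^2(Q\|P)}$. For a product measure, $\chi(Q^j)^2=\chi^2(Q\|P)$.

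A *statistic* is a sequence $T=(T_j)_{j\le n}$ of symmetric measurable functions of $j$ observations. It is real-valued unless stated otherwise.

**Theorem 1.2 (Main result).** *Fix $n$, numbers $\sigma,r>0$ and $a_1,\dots,a_n\ge0$, and set*
$$p_n:=\prod_{j=1}^n\Big(1+\frac{(r-a_j)_+^2}{\sigma^2}\Big)^{-1/2}.$$
*There is an explicit rule $T\mapsto T^\star$, depending only on these numbers, that turns a statistic into an estimator based on $n$ points. It has the following properties for every $P$. Each hypothesis is required for all $j\le n$ and all perturbations $\nu$ of $P^j$.*

1. *If the $T_j$ are integrable and $|\mathbb E_\nu T_j-\theta|\le a_j+\sigma\chi(\nu)$, then $\mathbb P[|T^\star-\theta|\ge r]\le2p_n$.*
2. *If a countable family of statistics satisfies $\mathbb E_\nu\sup_f|T^f_j-\theta_f|\le a_j+\sigma\chi(\nu)$, then $\mathbb P[\sup_f|(T^f)^\star-\theta_f|\ge r]\le p_n$.*
3. *If $T$ takes values in a separable metric space and $\mathbb E_\nu\,d(T_j,\theta)\le a_j+\sigma\chi(\nu)$, then the rule yields an estimator $\widehat\theta$ with $\mathbb P[d(\widehat\theta,\theta)\ge2r]\le p_n$.*

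*Moreover, $p_n\le e^{-t}$ for $t>0$ whenever*
$$r=\frac1n\sum_{j=1}^na_j+\sigma\sqrt{e^{2t/n}-1}\quad\text{and}\quad r\le\sigma.\tag{1.2}$$

The first term in (1.2) does not depend on the confidence level. If $a_j=A/\sqrt j$, it is at most $2A/\sqrt n$. The second term is $(1+o(1))\,\sigma\sqrt{2t/n}$ for $t=o(n)$, with the same $\sigma$ as in the hypothesis. No tail bound is assumed for $T$.

The sample mean satisfies item 1 with $a_j=0$. In that case, for even $n$ and every $r$, no estimator has worst-case failure probability below $p_n/\sqrt{8n}$ (Proposition 4.2).

The next result needs no scale parameter and uses an estimator at a single sample size. Let $T$ be a measurable function of $m$ observations with values in a separable metric space. Call it *$(r,\chi_0)$-stable at $(P,\theta)$* if
$$\nu[d(T,\theta)>r]\le1/4\quad\text{for every perturbation $\nu$ of $P^m$ with }\chi(\nu)\le\chi_0.$$

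**Theorem 1.3 (Stability characterizes high confidence).**

1. *Let $n\ge m$ and $\chi_0>0$. There is an estimator $T^\dagger$, depending only on $T$, $n$ and $\chi_0$, such that whenever $T$ is $(r,\chi_0)$-stable at $(P,\theta)$,*
$$\mathbb P[d(T^\dagger,\theta)>3r]\le(1+\chi_0^2/3)^{-(n-m+1)/2}.$$
2. *Conversely, if $P^m[d(T,\theta)>r]\le e^{-t}$ with $t\ge6$, then $T$ is $\big(r,\sqrt{t/(8m)}\big)$-stable at $(P,\theta)$.*

For $\chi_0\le1$, confidence $1-\alpha$ therefore costs $m+O(\chi_0^{-2}\log(1/\alpha))$ observations, with coefficient one on $m$.

A *$k$-contamination* of the sample is any sequence that differs from it in at most $k$ places.

**Theorem 1.4 (Contamination).** *Let $\delta\in(0,1)$, and let $N$ be an integer with $1\le N\le(1-\delta)(n-2k)$. Take any of the estimators in Theorem 1.2 or Theorem 1.3(1), for sample size $N$ and under its hypotheses, and let $p$ be its failure bound. Then there is an estimator based on $n$ points that attains the same radius for all $k$-contaminations simultaneously, outside an event of probability at most $2\delta^{-2k}p$.*

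Thus $k$ outliers add about $2k\log(1/\delta)$ to $t$ in (1.2). The leading constant $\sqrt2$ is preserved when $t\to\infty$, $k=o(t)$ and $t=o(n)$. We do not claim a sharp constant for the contamination term.

## 1.3 Main proof idea

Catoni's estimator is the root of a sum $\sum_i\psi(\lambda(X_i-u))$, where $\psi$ is odd, increasing and grows logarithmically. A general statistic has no summands to which $\psi$ could be applied. We replace the sum by the solution of a recursion over subsamples:
$$\frac1{\#S}\sum_{i\in S}\sinh\big(L(S)-L(S\setminus\{i\})\big)=\lambda\,\big(T(X_S)-u\big).$$
The solution is odd and monotone in the right-hand side, so it can be inverted in $u$.

Now integrate the recursion against the probability measure with density proportional to $e^{L(S)}$. One exponential in $\sinh$ gives a ratio of consecutive exponential moments. The other gives the chi-square size of that measure. The hypothesis then shows that each new observation shrinks the exponential moment by an explicit factor.

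## 1.4 Further background

With the identity in place of $\sinh$, the same computation produces a relative entropy, as in the entropy method [Boucheron et al., 2013]. Using one odd statistic for both sides of a test is familiar from Hellinger tests [Le Cam, 1986; Goldenshluger et al., 2015]. The minimum-diameter step in Theorem 1.3 follows the metric medians of §1.1.3. The coupling in Lemma 5.3 adapts one of Haghtalab et al. [2021].

To our knowledge, the recursion and its exponential inequality are new. We claim no novelty for the case of a single real mean.

## 1.5 Organization and notation

Section 2 collects facts about perturbations, and Section 3 proves the exponential inequality. Section 4 proves the three theorems above. Section 5 contains two applications.

Observations take values in a measurable space $\mathcal X$. We write $[n]=\{1,\dots,n\}$, $Pf=\int f\,dP$ and $T(x_S)=T_{\#S}((x_i)_{i\in S})$. The vector $x_{-i}$ is $x$ with its $i$-th entry removed. The symbols $\mathbb P$ and $\mathbb E$ applied to functions of $X_1,\dots,X_n$ refer to the i.i.d. law.

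# 2 Some preliminaries

**Lemma 2.1.** *Let $\nu$ be a perturbation of $P^j$.*

1. *The marginal of $\nu$ on any nonempty set of coordinates is a perturbation of size at most $\chi(\nu)$.*
2. *Suppose $\int g(x,y)P(dy)=0$ and $\int g(x,y)^2P(dy)\le s^2$ for $P^{j-1}$-almost all $x$. Then $|\mathbb E_\nu g|\le s\,\chi(\nu)$.*
3. *$\mathrm{KL}(\nu\|P^j)\le j\log(1+\chi(\nu)^2)$.*

*Proof.* By symmetry we may keep the last coordinate when taking a marginal. Minkowski's integral inequality shows that integrating out other coordinates does not increase $\beta$. This gives item 1.

Let $q$ be the conditional density of the last coordinate given the others, and put $b=\|q\|_{L^2(P)}$. Then $b\ge1$ and $\mathbb E_\nu b=\beta(\nu)$. By (1.1),
$$|\mathbb E_\nu g|\le s\,\mathbb E_\nu\sqrt{b^2-1}.$$
Item 2 follows because $b\mapsto\sqrt{b^2-1}$ is concave on $[1,\infty)$.

Finally, Jensen's inequality gives $P(q\log q)\le2\log b$ and $\mathbb E_\nu\log b\le\log\beta(\nu)$. Apply this to each marginal, and use item 1 and the chain rule, to obtain item 3. □

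# 3 An exponential inequality for arbitrary statistics

## 3.1 The recursion

Let $g$ be a real function on the nonempty subsets of $[n]$. Define $L=L[g]$ by $L(\emptyset)=0$ and
$$\frac1{\#S}\sum_{i\in S}\sinh\big(L(S)-L(S\setminus\{i\})\big)=g(S).\tag{3.1}$$
The left-hand side is an increasing bijection of $\mathbb R$ as a function of $L(S)$. Hence $L$ is well defined by induction on $\#S$.

**Lemma 3.1.** *The value $L[g](S)$ depends only on the values of $g$ on subsets of $S$. This dependence is continuous and is invariant under relabelling. Moreover:*

1. *$L[-g]=-L[g]$;*
2. *if $g\le g'$, then $L[g](S)\le L[g'](S)$, with strict inequality if $g(S_0)<g'(S_0)$ for some $S_0\subseteq S$.*

*Proof.* Everything follows by induction on $\#S$, using the implicit function theorem for continuity. For item 2, the left-hand side of (3.1) is strictly increasing in $L(S)$ and strictly decreasing in each $L(S\setminus\{i\})$. So $L(S)$ is strictly increasing in $g(S)$ and in each $L(S\setminus\{i\})$. □

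For example, if $g(S)$ is the average of numbers $(g_i)_{i\in S}$, then $L(S)=\sum_{i\in S}\operatorname{arsinh}g_i$. This is a sum of Catoni's type.

## 3.2 One more observation

The condition that drives the argument is
$$\mathbb E_\nu G\le\frac\rho2\,\chi(\nu)^2+\frac{\rho-\rho^{-1}}2\quad\text{for every perturbation }\nu\text{ of }P^j.\tag{3.2}$$

**Lemma 3.2.** *Let $F,G:\mathcal X^j\to\mathbb R$ and $F_-:\mathcal X^{j-1}\to\mathbb R$ be symmetric, measurable and bounded above. Assume that $G$ is integrable and satisfies (3.2) for some $\rho>0$, and that*
$$\frac1j\sum_{i=1}^j\sinh\big(F(x)-F_-(x_{-i})\big)\le G(x)\quad\text{for all }x.\tag{3.3}$$
*Then $\mathbb Ee^F\le\rho\,\mathbb Ee^{F_-}$.*

*Proof.* Put $Z=\mathbb Ee^F$, $Z_-=\mathbb Ee^{F_-}$ and $z=Z/Z_-$. These numbers are positive and finite. The measure $\nu$ with density $e^F/Z$ is a perturbation of $P^j$. Let $Y\sim\nu$ and $\beta=\beta(\nu)$. For each $i$,
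$$\mathbb E_\nu\,e^{F_-(Y_{-i})-F(Y)}=\frac{Z_-}Z=\frac1z.$$
By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E_\nu\,e^{F(Y)-F_-(Y_{-i})}=\frac1Z\int\frac{\|e^{F(x,\cdot)}\|^2_{L^2(P)}}{e^{F_-(x)}}\,P^{j-1}(dx)\ \ge\ \frac{(Z\beta)^2}{Z\,Z_-}=z\beta^2.$$
Integrate (3.3) with respect to $\nu$, and use (3.2) with $1+\chi(\nu)^2=\beta^2$. This gives
$$z\beta^2-\frac1z\ \le\ 2\,\mathbb E_\nu G\ \le\ \rho\beta^2-\frac1\rho.$$
The function $y\mapsto y\beta^2-1/y$ is strictly increasing on $(0,\infty)$, so $z\le\rho$. □

**Theorem 3.3.** *Let $G$ be a statistic such that each $G_j$ is integrable and satisfies (3.2) with some $\rho_j>0$. Put $g(S)=G(X_S)$. Then, for every $S\subseteq[n]$,*
$$\mathbb E\exp\big(L[g](S)\big)\le\prod_{j\le\#S}\rho_j.$$

*Proof.* By Lemma 3.1, $L[g](S)=F(X_S)$ for some statistic $F$.

Suppose first that $G_j\le M$ for all $j$. Equation (3.1) gives
$$L(S)\le\max_{i\in S}L(S\setminus\{i\})+\operatorname{arsinh}M,$$
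so every $F_j$ is bounded above. Apply Lemma 3.2 successively for $j=1,\dots,\#S$.

In general, $G\wedge M$ also satisfies (3.2). For each sample it gives the same function $g$ once $M$ is large. Fatou's lemma finishes the proof. □

# 4 The estimators

## 4.1 Known scale

We may assume that $a_j<r$ for some $j$, since otherwise $p_n=1$. Set
$$s_j=\frac{(r-a_j)_+}\sigma,\qquad\rho_j=(1+s_j^2)^{-1/2},\qquad\lambda_j=\frac{\rho_js_j}\sigma.$$
Given a statistic $T$, a sample $x$ and $u\in\mathbb R$, let $g_u(S)=\lambda_{\#S}\,(T(x_S)-u)$.

By Lemma 3.1, the function $u\mapsto L[g_u]([n])$ is continuous and strictly decreasing. It is nonnegative at $\min_ST(x_S)$ and nonpositive at $\max_ST(x_S)$. **Define $T^\star(x)$ as its unique zero.**

This estimator is measurable, because $T^\star\ge u$ exactly when $L[g_u]([n])\ge0$. The definition and Lemma 3.1 give
$$(T+c)^\star=T^\star+c,\qquad(-T)^\star=-T^\star,\qquad T\le H\ \Rightarrow\ T^\star\le H^\star.\tag{4.1}$$

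**Proposition 4.1.** *If an integrable statistic $H$ satisfies $\mathbb E_\nu H_j\le a_j+\sigma\chi(\nu)$ for all $j$ and $\nu$, then $\mathbb P[H^\star\ge r]\le p_n$.*

*Proof.* Let $G_j=\lambda_j(H_j-r)$ and write $\chi=\chi(\nu)$. Then
$$\mathbb E_\nu G_j\le\rho_j(s_j\chi-s_j^2)\le\frac{\rho_j}2(\chi^2-s_j^2)=\frac{\rho_j}2\chi^2+\frac{\rho_j-\rho_j^{-1}}2.$$
This also holds when $s_j=0$, since then $G_j=0$. Theorem 3.3 and Markov's inequality show that $L[g_r]([n])\ge0$ has probability at most $\prod_j\rho_j=p_n$. □

*Proof of Theorem 1.2.* For item 1, apply Proposition 4.1 to $T-\theta$ and to $\theta-T$, and use (4.1).

For item 2, let $D_j=\sup_f|T_j^f-\theta_f|$. It is finite almost surely, and we redefine it as zero where it is not. Almost surely, $-D\le T^f-\theta_f\le D$ on all subsamples and for all $f$. By (4.1),
$$\sup_f|(T^f)^\star-\theta_f|\le D^\star.$$
Apply Proposition 4.1 to $D$.

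For item 3, let $v$ range over a countable dense set. Put $T^v=d(v,T)$ and $\theta_v=d(v,\theta)$. Then $\sup_v|T^v_j-\theta_v|\le d(T_j,\theta)$, so item 2 applies. Let $\widehat\theta$ be the first $v$ with $(T^v)^\star<r$, or a fixed point if there is none. On the event $\sup_v|(T^v)^\star-\theta_v|<r$, such a $v$ exists by density, and every such $v$ has $d(v,\theta)<2r$.

Finally, for $r\le\sigma$ the function $a\mapsto\log(1+(r-a)_+^2/\sigma^2)$ is convex on $[0,\infty)$. Jensen's inequality gives $p_n\le e^{-t}$ under (1.2). □

The usual two-point argument shows that the exponent is sharp.

**Proposition 4.2.** *For real laws of variance at most $\sigma^2$, the sample mean satisfies the hypothesis of Theorem 1.2(1) with $a_j=0$ and $\theta$ equal to the mean. If $n$ is even, then for every estimator $\widehat\theta$ and every $r>0$ there is such a law with*
$$\mathbb P[|\widehat\theta-\theta|\ge r]\ge\frac{(1+r^2/\sigma^2)^{-n/2}}{\sqrt{8n}}=\frac{p_n}{\sqrt{8n}}.$$

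*Proof.* The first statement follows from Lemma 2.1(2) and symmetry.

For the second, consider the two laws on $\{\pm\sqrt{\sigma^2+r^2}\}$ with means $\pm r$. Both have variance $\sigma^2$. A sequence with equally many signs of each kind has probability $2^{-n}p_n$ under both laws. There are $\binom n{n/2}\ge2^n/\sqrt{2n}$ such sequences. On each of them the estimate is at distance at least $r$ from one of the two means. □

## 4.2 Unknown scale

*Proof of Theorem 1.3.* Set $\rho=(1+\chi_0^2/3)^{-1/2}$ and $\lambda=\rho^{-1}-\rho=\rho\chi_0^2/3$.

Consider families $\mathcal I$ of ordered $m$-tuples of distinct indices. For $\#S\ge m$, let $\pi_S(\mathcal I)$ be the fraction of the tuples with entries in $S$ that belong to $\mathcal I$, and put
$$g_{\mathcal I}(S)=\lambda\,(1-2\pi_S(\mathcal I)).$$
For $\#S<m$, put $g_{\mathcal I}(S)=0$. Say that $S$ *endorses* $\mathcal I$ if $L[g_{\mathcal I}](S)<0$.

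If $\mathcal I$ and $\mathcal I'$ are disjoint, then $g_{\mathcal I}\ge-g_{\mathcal I'}$. By Lemma 3.1, no set endorses two disjoint families. By the same lemma, every set of size at least $m$ endorses the family of all tuples.

Among the families endorsed by $[n]$, choose one that minimizes the diameter of $\{T(X_I):I\in\mathcal I\}$. Let $T^\dagger$ be one of its values. Ties are broken by fixed orderings.

Let $\mathcal I_*(X)=\{I:d(T(X_I),\theta)\le r\}$.

**Claim.** *A fixed set $S$ with $\#S\ge m$ fails to endorse $\mathcal I_*(X)$ with probability at most $\rho^{\#S-m+1}$.*

We have $g_{\mathcal I_*(X)}(S)=G(X_S)$ for a bounded statistic $G$. For $j<m$, condition (3.2) holds with $\rho_j=1$. For $j\ge m$, its right-hand side equals $(\rho\chi(\nu)^2-\lambda)/2$, and there are two cases.

- If $\chi(\nu)\le\chi_0$, then stability and Lemma 2.1(1) give $\mathbb E_\nu G_j\le-\lambda/2$.
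- If $\chi(\nu)>\chi_0$, then $\mathbb E_\nu G_j\le\lambda=(\rho\chi_0^2-\lambda)/2$.

So (3.2) holds in both cases, and Theorem 3.3 proves the Claim.

Suppose $[n]$ endorses $\mathcal I_*(X)$. Then the chosen family has diameter at most $2r$ and meets $\mathcal I_*(X)$. Hence $d(T^\dagger,\theta)\le3r$, which proves item 1.

For item 2, let $A=\{d(T,\theta)>r\}$ and suppose $\chi(\nu)^2\le t/(8m)$. The variational formula for relative entropy and Lemma 2.1(3) give
$$t\,\nu(A)\le\mathrm{KL}(\nu\|P^m)+\log\mathbb Ee^{t\mathbf 1_A}\le\frac t8+\log2\le\frac t4.\qquad\square$$

**Remark 4.3.** Product perturbations alone would not suffice. For $\theta\in\{0,1\}$ and $s\in\{0,1\}^M$, let $P$ be uniform on the triples $(i,b,s_i+b\theta\bmod2)$ with $i\in[M]$ and $b\in\{0,1\}$. Two observations with the same $i$ and different $b$ reveal $\theta$.

If $\chi^2(Q\|P)\le1/25$, then $Q$ is within total variation $1/10$ of $P$. So for at least $0.6M$ indices $i$, both atoms have $Q$-mass at least $1/(4M)$. By the birthday argument, $m=O(\sqrt M)$ observations from $Q$ reveal $\theta$ with probability at least $3/4$.

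However, for large $M$, a sample of size $2m$ from $P$ has no repeated index with probability bounded away from zero. On that event, with $s$ uniformly random, the sample carries no information about $\theta$. No estimator has failure probability $e^{-cm}$ throughout this model.

## 4.3 Contaminated data

*Proof of Theorem 1.4.* Put $W=\binom{n-2k}N$ and $\ell=\lceil W/2\rceil$. We have
$$\frac1W\binom nN=\prod_{i=0}^{2k-1}\Big(1-\frac N{n-i}\Big)^{-1}\le\delta^{-2k}.$$
Suppose each $N$-subset of the clean sample is "bad" with probability at most $p$. By Markov's inequality, fewer than $\ell$ subsets are bad, outside an event of probability at most $2\delta^{-2k}p$. We assume this from now on.

Let $X'$ be any $k$-contamination, and let $J_*$ be a set of $n-k$ unchanged indices. Every $J\subseteq[n]$ of size $n-k$ shares at least $W$ subsets of size $N$ with $J_*$.

For Theorem 1.2, call $S$ bad if $\sup_f|(T^f)^\star(X_S)-\theta_f|\ge r$. Item 1 is the case of a single $f$. Define
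$$\widehat\theta_f=\min_{\#J=n-k}\Big(\ell\text{-th largest of the values }(T^f)^\star(X'_S),\ S\subseteq J,\ \#S=N\Big).$$
Let $r'<r$ be the largest error among the subsets that are not bad. Taking $J=J_*$ gives $\widehat\theta_f\le\theta_f+r'$. Every $J$ contains at least $W-\ell+1\ge\ell$ unchanged subsets that are not bad, so $\widehat\theta_f\ge\theta_f-r'$. This handles items 1 and 2, and item 3 follows as before.

For Theorem 1.3, call $S$ bad if it does not endorse $\mathcal I_*(X)$. Call a family *admissible* if, for some $J$ of size $n-k$, fewer than $\ell$ of the $N$-subsets of $J$ fail to endorse it.

Since $2(\ell-1)<W$, any two admissible families have a common endorser, and so they intersect. The family $\mathcal I_*(X')$ is admissible, with $J=J_*$, because endorsement by $S$ depends only on the tuples in $S$. Choosing an admissible family of minimum diameter again gives error at most $3r$. □

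# 5 Applications

## 5.1 Bounded variances in place of bounded differences

McDiarmid's inequality [McDiarmid, 1989] gives Gaussian tails when each observation has a bounded effect on a statistic. For $T^\star$, a bound on the variance of that effect is enough.

**Corollary 5.1.** *Suppose that, for every $j\le n$, $T_j$ is integrable and*
$$|\mathbb ET_j-\theta|\le a_j,\qquad\operatorname{Var}(T_j\mid X_2,\dots,X_j)\le\sigma^2/j^2\quad\text{almost surely}.$$
*Then $\mathbb P[|T^\star-\theta|\ge r]\le2p_n$.*

*Proof.* Write $T_j-\mathbb ET_j=\sum_{i\le j}g_i(X_1,\dots,X_i)$ as a sum of martingale differences. By symmetry and Jensen's inequality, $g_i$ has conditional variance at most $\sigma^2/j^2$ given $X_1,\dots,X_{i-1}$. Lemma 2.1 gives $|\mathbb E_\nu g_i|\le\sigma\chi(\nu)/j$. Sum over $i$ and apply Theorem 1.2(1). □

For example, let $\mathcal X$ be a separable metric space and let $\Phi$ be any functional that is 1-Lipschitz for the Wasserstein distance $W_1$. Write $P_j$ for the empirical measure of $j$ points. The corollary applies to $T_j=\Phi(P_j)$ and $\theta=\Phi(P)$ whenever
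$$\sigma^2\ge\tfrac12\,\mathbb E\,d(X_1,X_2)^2,\qquad a_j\ge\mathbb E\,W_1(P_j,P).$$
If $a_j=Aj^{-\gamma}$ with $0<\gamma<1$, the first term of (1.2) is at most $An^{-\gamma}/(1-\gamma)$. The corresponding term for a median over $t$ blocks is $A(t/n)^\gamma$.

## 5.2 Uniform mean estimation

Let $\mathcal F$ be a countable class of functions with $\operatorname{Var}_P(f)\le\sigma^2$ for all $f\in\mathcal F$. With independent random signs $\varepsilon_i$, put
$$\mathcal R_j=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1j\sum_{i\le j}\varepsilon_i\,(f(X_i)-Pf)\Big|.$$
The estimators of [Lugosi and Mendelson, 2019b] and [Oliveira and Resende, 2023] have uniform error at most $C(\mathcal R_n+\sigma\sqrt{\log(2/\alpha)/n})$, for a large absolute constant $C$. They do not need to know $\sigma$. When $\sigma$ is known, we obtain the optimal constant in the second term, up to an arbitrarily small loss.

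Let $\tau_B$ denote truncation to $[-B,B]$.

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds. Let $\eta\in(0,1/8]$, $\alpha\in(0,1)$ and $t=\log(2/\alpha)$. Assume that $w:=\sqrt{2t/n}\le\eta^2$ and*
$$r:=(1+7\eta)\,\sigma\sqrt{\frac{2t}n}+C\eta^{-5}\mathcal R_n\le\sigma.$$
*Set $\lambda=w/\sigma$ and $B=1/(\eta\lambda)$. Let $\widehat\mu_f$ be the smallest solution $u$ of*
$$\sum_{i=1}^n\operatorname{arsinh}\big(\lambda\,\tau_B(f(X_i)-u)\big)=0.$$
*Then $\sup_{f\in\mathcal F}|\widehat\mu_f-Pf|\le r$ with probability at least $1-\alpha$.*

Here the recursion appears only in the proof, and each $\widehat\mu_f$ is the root of a monotone function. We first extend symmetrization to perturbed samples.

**Lemma 5.3.** *Let $\mathcal H$ be a countable class with $|\phi|\le M$ and $\operatorname{Var}_P(\phi)\le\sigma^2$ for all $\phi\in\mathcal H$. Let $j\ge2$, $l=\lfloor j/2\rfloor$ and*
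$$R=\mathbb E\sup_{\phi\in\mathcal H}\Big|\frac1l\sum_{i\le l}\varepsilon_i\phi(X_i)\Big|.$$
*For every perturbation $\nu$ of $P^j$ and every integer $K\ge16$,*
$$\mathbb E_\nu\sup_{\phi\in\mathcal H}(P_j-P)\phi\le\sigma\chi(\nu)+4KR+\frac{4M\chi(\nu)^2}{\sqrt K}.$$

*Proof.* Let $Y\sim\nu$ and $\chi=\chi(\nu)$. For a finite list $y$ of points, put
$$Z(y)=\mathbb E_\varepsilon\sup_{\phi}\Big|\sum_i\varepsilon_i\phi(y_i)\Big|.$$
This function does not decrease when points are added. It is subadditive, and is at most $M$ on a single point.

*Step 1: symmetrization.* By exchangeability and convexity, replacing $P_j$ by $P_l$ can only increase the left-hand side. Choose a measurable near-maximizer $\phi^*$ of $(P_l-P)\phi$ as a function of $Y_1,\dots,Y_l$. Lemma 2.1 gives $\mathbb E_\nu[\phi^*(Y_i)-P\phi^*]\le\sigma\chi$ for $l<i\le2l$. The left-hand side is therefore at most
$$\sigma\chi+\mathbb E_\nu\sup_\phi\frac1l\sum_{i\le l}\big(\phi(Y_i)-\phi(Y_{l+i})\big)\le\sigma\chi+\frac2l\,\mathbb E_\nu Z(Y_1,\dots,Y_l).$$
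The last inequality holds because swapping $Y_i$ and $Y_{l+i}$ preserves $\nu$.

*Step 2: large densities.* Let $q_i$ be the conditional density of $Y_i$ given its predecessors, and put $b=\|q_i\|_{L^2(P)}$. Since $q\le4(q-1)^2/K$ for $q>K$,
$$P(q_i\mathbf 1_{q_i>K})\le\min\Big\{1,\frac{4(b^2-1)}K\Big\}\le\frac{4(b-1)}{\sqrt K}.$$
For the second inequality, consider the cases $b+1\le\sqrt K$ and $b+1>\sqrt K$. Also $\mathbb E_\nu(b-1)\le\beta(\nu)-1\le\chi^2/2$. Hence the points with $q_i(Y_i)>K$ contribute at most $2Ml\chi^2/\sqrt K$ to $\mathbb E_\nu Z$.

*Step 3: the other points.* Mark each remaining point by an independent fair coin. By subadditivity, the remaining points contribute at most twice the expected value of $Z$ on the marked ones.

Given the past, the law of $Y_i$ restricted to the event that it is marked is $\frac12\tilde qP$, where $\tilde q=q_i\mathbf 1_{q_i\le K}$. We realize it as follows. Draw $K$ fresh points from $P$, and accept each point $y$ with probability $\tilde q(y)/K$. The first accepted point has sub-probability law $c\,\tilde qP$, where
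$$c=\frac1K\sum_{s=0}^{K-1}\Big(1-\frac{P\tilde q}K\Big)^s\ge\frac1K\sum_{s=0}^{K-1}\Big(1-\frac sK\Big)\ge\frac12.$$
With probability $1/(2c)$, declare it to be $Y_i$ and mark it. In all other cases, draw an unmarked $Y_i$ from the rest of its conditional law.

This embeds the marked points among $Kl$ i.i.d. points from $P$. The expected value of $Z$ on them is therefore at most $KlR$. Altogether,
$$\mathbb E_\nu Z(Y_1,\dots,Y_l)\le2KlR+\frac{2Ml\chi^2}{\sqrt K},$$
and Step 1 finishes the proof. □

*Proof of Theorem 5.2.* Put $\psi_f=\tau_B(f-Pf-r)$ and $g_f=\operatorname{arsinh}(\lambda\psi_f)$, and define
$$F_j(x)=\sup_f\sum_{i\le j}g_f(x_i),\qquad G_j(x)=\lambda\sup_f\frac1j\sum_{i\le j}\psi_f(x_i).$$
If $F_n<0$, then $\widehat\mu_f<Pf+r$ for every $f$. The lower bound follows by the same argument for $-\mathcal F$. It therefore suffices to prove
$$\textbf{Goal:}\quad\log\mathbb Ee^{F_n}\le-t=-nw^2/2.$$
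We will use that $j\mathcal R_j$ is nondecreasing in $j$. Let $m=\lceil\eta^3n\rceil$. The assumption $w\le\eta^2$ gives $n\ge\eta^{-4}$, so $m\le2\eta^3n$.

*The first $m$ observations.* We use Bousquet's inequality [Bousquet, 2002; Boucheron et al., 2013, Theorem 12.5] in the following form. Let $V$ be the supremum of $\sum_{i\le m}g(X_i)$ over a countable class with $Pg=0$, $|g|\le b$ and $Pg^2\le v$. Then
$$\log\mathbb Ee^{V-\mathbb EV}\le(mv+2b\,\mathbb EV)\,\frac{e^b-1-b}{b^2}.$$
Apply this to the functions $g_f-Pg_f$, with $v=w^2$ and $b=2\operatorname{arsinh}(1/\eta)$. Here $b\ge4$ and $e^b\le9\eta^{-2}$, so
$$\log\mathbb Ee^V\le\eta^{-2}(mw^2+6\,\mathbb EV).$$
Symmetrization and contraction [Ledoux and Talagrand, 1991, Theorem 4.12] give $\mathbb EV\le4\lambda m\mathcal R_m\le4\lambda n\mathcal R_n$.

Since $r\le\sigma\le B/2$, we have, for every real $y$,
$$\tau_B(y-r)+r\le y+(r-B-y)_+\le y+\frac{y^2}{2B}.$$
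Consequently,
$$\lambda P\psi_f\le\eta w^2/2-\lambda r.\tag{5.1}$$
The inequality $\operatorname{arsinh}y\le y+y^2/2$ and the bound $P\psi_f^2\le2\sigma^2$ now give $Pg_f\le2w^2$. Therefore
$$\log\mathbb Ee^{F_m}\le3\eta nw^2+24\eta^{-2}\lambda n\mathcal R_n.\tag{5.2}$$

*The later observations.* Let $j>m$. If $f$ attains $F_j(x)$ up to $\epsilon$, then $F_j(x)-F_{j-1}(x_{-i})\le g_f(x_i)+\epsilon$ for every $i$. The $g_f$ are uniformly bounded. Letting $\epsilon\to0$ shows that $F_j$, $F_{j-1}$ and $G_j$ satisfy (3.3).

The function $\psi_f+r$ is bounded by $2B$. It is a 1-Lipschitz function of $f-Pf$ that vanishes at zero. Apply Lemma 5.3 to this class with $K=\lceil256\eta^{-4}\rceil$. Contraction gives $R\le2\mathcal R_{\lfloor j/2\rfloor}$. Together with (5.1), and writing $\chi=\chi(\nu)$,
$$\mathbb E_\nu G_j\le w\chi+\frac\eta2\chi^2+\frac\eta2w^2-\lambda r+b_j,\qquad b_j:=8K\lambda\mathcal R_{\lfloor j/2\rfloor}.$$
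Using $w\chi\le\frac{1-2\eta}2\chi^2+\frac{w^2}{2(1-2\eta)}$, we obtain
$$\mathbb E_\nu G_j\le\frac{1-\eta}2\chi^2-c+b_j,\qquad c:=\lambda r-\big(\tfrac12+2\eta\big)w^2\in[0,\eta^2].$$

Define $\rho_j$ by $\log\rho_j=b_j-\operatorname{arsinh}c$. Then $\rho_j\ge1-\eta$ and $\sinh(\log\rho_j)\ge b_j-c$. So (3.2) holds, and Lemma 3.2 gives $\mathbb Ee^{F_j}\le\rho_j\,\mathbb Ee^{F_{j-1}}$.

*Conclusion.* We have
$$\sum_{j>m}\mathcal R_{\lfloor j/2\rfloor}\le\sum_{j>m}\frac{3n\mathcal R_n}j\le9n\mathcal R_n\log\frac1\eta,\qquad(n-m)\operatorname{arsinh}c\ge(1-\eta)nc.$$
Combining these bounds with (5.2) gives, for an absolute constant $C_1$,
$$\frac1n\log\mathbb Ee^{F_n}\le3\eta w^2+C_1\eta^{-5}\lambda\mathcal R_n-(1-\eta)c.$$
By the definition of $r$, we have $c=(\frac12+5\eta)w^2+C\eta^{-5}\lambda\mathcal R_n$. Also $(1-\eta)(\frac12+5\eta)\ge\frac12+3\eta$. Taking $C=2C_1$ proves the Goal. □

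# 6 Conclusions

A bound on how an estimator responds to chi-square perturbations is enough to build an estimator with exponentially small failure probability. For real parameters and supremum losses with known scale, the resulting exponent is the best possible in general. Three questions remain open.

**Research direction 1. Unknown scale.** Theorem 1.3 needs no scale parameter, but loses constant factors. Lee and Valiant [2022] avoid such a loss for a real mean. Can this be done for every statistic in Corollary 5.1?

**Research direction 2. Computation.** The recursion visits all subsamples. For averages it reduces to a sum. Which nonlinear statistics admit a fast approximate solution?

**Research direction 3. Point estimates.** Theorem 1.2(3) doubles the radius when it passes from estimated distances to a point. In which metric spaces can this factor be removed?

# Bibliography

[Abdalla and Zhivotovskiy, 2022] Abdalla, P. and Zhivotovskiy, N. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

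[Bartl et al., 2025] Bartl, D., Lugosi, G., Oliveira, R. I., and Rico, Z. F. Robust, sub-Gaussian mean estimators in metric spaces. arXiv:2509.13606.

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

[Bousquet, 2002] Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

[Catoni, 2012] Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185.

[Cherapanamjeri and Lee, 2025] Cherapanamjeri, Y. and Lee, D. Heavy-tailed estimation is easier than adversarial contamination. *COLT*, PMLR 291:1154–1184.

[Devroye et al., 2016] Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *The Annals of Statistics*, 44:2695–2725.

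[Fernandez-Rico, 2022] Fernandez-Rico, Z. *Optimal statistical estimation: sub-Gaussian properties, heavy-tailed data, and robustness*. Doctoral thesis, IMPA.

[Goldenshluger et al., 2015] Goldenshluger, A., Juditsky, A., and Nemirovski, A. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9:1645–1712.

[Gupta et al., 2024] Gupta, S., Hopkins, S. B., and Price, E. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, PMLR 247.

[Haghtalab et al., 2021] Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. *FOCS 2021*.

[Hsu and Sabato, 2016] Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17(18):1–40.

[Le Cam, 1986] Le Cam, L. *Asymptotic Methods in Statistical Decision Theory*. Springer.

[Ledoux and Talagrand, 1991] Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer.

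[Lee and Valiant, 2022] Lee, J. C. H. and Valiant, P. Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of FOCS 2021*.

[Lugosi and Mendelson, 2019a] Lugosi, G. and Mendelson, S. Sub-Gaussian estimators of the mean of a random vector. *The Annals of Statistics*, 47:783–794.

[Lugosi and Mendelson, 2019b] Lugosi, G. and Mendelson, S. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175:957–973.

[McDiarmid, 1989] McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[Minsker, 2023] Minsker, S. Efficient median of means estimator. *COLT*, PMLR 195.

[Nemirovsky and Yudin, 1983] Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[Oliveira et al., 2025] Oliveira, R. I., Orenstein, P., and Rico, Z. F. Finite-sample properties of the trimmed mean. arXiv:2501.03694.

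[Oliveira and Resende, 2023] Oliveira, R. I. and Resende, L. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

[Oliveira and Rico, 2024] Oliveira, R. I. and Rico, Z. F. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *The Annals of Statistics*, 52(5).

[van Parys and Zwart, 2026] van Parys, B. P. G. and Zwart, B. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
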